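# On the number of conditioning points needed by composite likelihood estimators for rough Gaussian processes on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process with known smoothness parameter $0<s<d/2$ is observed at the $n$ points of a regular grid of $[0,1]^d$. For $d=1$, Bachoc and Lagnoux showed that conditioning on a fixed number of nearest neighbors estimates the variance only at rate $n^s$, provided that a certain coefficient is non-zero. We ask how large the conditioning sets must be to reach the rate $\sqrt n$, when these sets and the positive weights of the composite likelihood are chosen freely. First, let $d=1$ and let the correlation function be known, convex and satisfy a doubling condition, as in the Matérn model. We prove that at least a constant times $\log n$ points are needed, and that the coefficient of Bachoc and Lagnoux never vanishes. Second, for Matérn fields with $d=2,3$, we construct sets of only $O(\log\log n)$ points for which the estimator of the microergodic parameter is asymptotically Gaussian at rate $\sqrt n$. The spatial scale may be fixed or estimated over a compact set. In these dimensions, bounded sets suffice for a dense set of values of $s$. When the scale is known, they suffice for only countably many $s$, and almost every $s$ requires at least $(\log\log n)^{1/2-o(1)}$ points.

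**Keywords:** composite likelihood, conditioning sets, lower bound, ordinary kriging, Matérn covariance, fixed-domain asymptotics.

## 1 Introduction

The covariance parameters of a Gaussian process are most often estimated by maximum likelihood. Estimators can be studied as the observation domain grows, or as a fixed bounded domain is sampled more and more densely [14]. We work in the second framework, where only the microergodic parameters can be estimated consistently. In the Matérn model in dimension $d\le3$, with variance $\sigma^2$, spatial scale $\alpha$ and index $s/2$, the microergodic parameter is $\sigma^2\alpha^s$ [19]. Its maximum likelihood estimator is asymptotically Gaussian at rate $\sqrt n$ [11, 18]; see [6] for a recent general treatment.

One evaluation of the likelihood costs $O(n^3)$ operations. Composite likelihood [4, 16, 17] reduces this cost by summing log densities of observations given small conditioning sets. The size $m$ of these sets governs the cost. It is therefore natural to ask for the smallest $m$ with which the composite likelihood estimator (CLE) keeps the rate $\sqrt n$.

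For the exponential covariance on the line, one or two neighbors are enough [3, 18]; see also [1] for pairwise criteria. Bachoc and Lagnoux [2] treated correlations behaving as $1-|t|^s$ on the line, with a fixed number of nearest neighbors on each side. For $s<1/2$ they found the slower rate $n^s$ and a non-Gaussian limit. This requires a coefficient to be non-zero, which they proved for one-sided conditioning and checked numerically in other cases.

Later work gives sufficient conditions with growing sets. Zhang, Tang and Banerjee [20] consider $n^\epsilon$ neighbors on the line, under an assumption on the prediction errors, and raise the possibility of $O(\log n)$. Building on [13], Kang et al. [10] obtain sets of size of order $\log^dn$, for fields with a reciprocal polynomial spectral density conditioned to vanish outside the domain. Stein, Chi and Welty [15] observed that adding a few distant points can improve the estimators. To our knowledge, no lower bound covering all choices of conditioning sets was available. In particular, a few well-placed points might have removed the slow rate of [2]. We show that the answer depends on the dimension.

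First, we consider the line, with a known convex correlation function satisfying a doubling condition. For any conditioning sets of size $m$ and any positive weights, the variance of the CLE is at least $c\,n^{-2s}\theta^{4m}$, with $\theta=(2-2^s)/(4-2^s)$. For $s<1/2$, the exponent found in [2] thus cannot be improved with $o(\log n)$ points. We also prove the non-vanishing condition of [2] for all numbers of neighbors.

Second, we consider Matérn fields on grids of dimension two and three, with $s<d/2$. Here the logarithmic barrier disappears: suitable two-sided sets of $O(\log\log n)$ points give asymptotic normality at rate $\sqrt n$. Whether a bounded number of points suffices is an arithmetic property of $s$. It does for a dense set of values. With a known spatial scale, it does for only countably many values, and for almost every $s$ a power of $\log\log n$ is necessary.

All these results are governed by the Lagrange multiplier of ordinary kriging, of which the coefficient of [2] is a special case. On the line we bound it from below. For this we make quantitative the positivity of the optimal weights for estimating a mean under a convex correlation, which goes back to Hájek [8]. In the plane the multiplier can be negative, a phenomenon related to Björck's theorem that measures of maximal distance energy lie on the boundary [5]. We use this change of sign to cancel the multiplier approximately, at a doubly exponential sequence of scales. We also use vanishing moments as in the theory of quadratic variations [9], and the Turán–Nazarov inequality [12].

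Section 2 defines the estimators and the multiplier. Section 3 contains the lower bounds and Section 4 the constructions. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Setting and notation

Let $d\in\{1,2,3\}$, $G_N=\{1,\dots,N\}^d$ and $n=N^d$. We observe $y_i=Y(i/N)$ for $i\in G_N$, where $Y$ is centered Gaussian with covariance $\sigma_0^2k(\alpha_0|x-x'|)$. The function $k$ is known. The Matérn model with parameter $s\in(0,2)$ is
$$k(t)=\frac{2^{1-s/2}}{\Gamma(s/2)}\,t^{s/2}\mathcal K_{s/2}(t),$$
where $\mathcal K$ is the modified Bessel function of the second kind.

A *scheme of order $m$* is a finite deterministic family of triples $(w_a,i_a,S_a)$ such that
$$w_a>0,\quad \sum_aw_a=1,\quad i_a\in G_N,\quad S_a\subset\mathbb Z^d\setminus\{0\},\quad i_a+S_a\subset G_N,\quad |S_a|\le m .$$
Given a compact set $A\subset(0,\infty)$, the CLE is
$$(\hat\sigma^2,\hat\alpha)\in\operatorname*{argmax}_{\sigma^2>0,\ \alpha\in A}\ \sum_aw_a\log p_{\sigma^2,\alpha}\big(y_{i_a}\mid y_j,\ j\in i_a+S_a\big).\tag{1}$$

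**Remark 2.1.** Sites may be repeated or omitted, and $S_a$ may be empty. By the chain rule, (1) covers every positive combination of marginal or conditional log densities that involve at most $m+1$ observations each. This includes the criteria of [2], and Vecchia's approximation with any ordering.

By a *measure* we mean a finitely supported real signed measure on $\mathbb R^d$, and we write $\mu(\phi)=\int\phi\,d\mu$. A *contrast* is a measure of total mass zero. Set
$$U^\mu(x)=\int|x-y|^s\,d\mu(y),\qquad \langle\mu,\nu\rangle_0=-\nu(U^\mu).$$
For $0<s<2$, this is an inner product on contrasts (see Section A.1).

Let $S\subset\mathbb R^d\setminus\{0\}$ be finite and non-empty. Let $\mu_S=\delta_0-\sum_{y\in S}\lambda_y\delta_y$ be the contrast of this form with the smallest norm. It is characterized by the fact that $U^{\mu_S}$ is constant on $S$. We call this constant the *multiplier* $\kappa(S)$. Thus $(\lambda,\kappa(S))$ is the unique solution of the ordinary kriging system
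$$\sum_{y\in S}\lambda_y|x-y|^s+\kappa(S)=|x|^s\quad(x\in S),\qquad\sum_{y\in S}\lambda_y=1.\tag{2}$$
Integrating $U^{\mu_S}$ against $\mu_S$ gives
$$\|\mu_S\|_0^2=\kappa(S)-U^{\mu_S}(0).\tag{3}$$

## 3 Estimation of the variance: lower bounds

### 3.1 Assumptions and form of the estimator

In this section the spatial scale is known, that is $A=\{\alpha_0\}$. Let $u_a$ be the error in predicting $y_{i_a}$ from its conditioning set, normalized to have variance one. Then
$$\frac{\hat\sigma^2}{\sigma_0^2}=\sum_aw_au_a^2,\qquad V_N:=\operatorname{Var}\Big(\frac{\hat\sigma^2}{\sigma_0^2}\Big)=2\sum_{a,b}w_aw_b\operatorname{Cov}(u_a,u_b)^2.\tag{4}$$

A centered Gaussian quadratic form has kurtosis at most $15$. By the Paley–Zygmund inequality, $(\hat\sigma^2/\sigma_0^2-1)^2\ge V_N/2$ with probability at least $1/60$. Hence the CLE has rate $\sqrt n$ in probability if and only if $V_N=O(1/n)$.

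On the line we use the following condition. It is stable under rescaling, so we may take $\alpha_0=1$ there.

**Condition 3.1.** *The function $k$ is continuous, non-negative, non-increasing and convex on $[0,\infty)$, with $k(0)=1$. Moreover $0<s<1$, and $\gamma=1-k$ satisfies $0<\gamma(2t)\le2^s\gamma(t)$ for all $t>0$.*

### 3.2 Main results

Let $\theta=(2-2^s)/(4-2^s)$.

**Theorem 3.2.** *Let $d=1$ and $A=\{\alpha_0\}=\{1\}$, and assume Condition 3.1. For all $n$ and $m$, every scheme of order $m$ satisfies*
$$V_N\ge c\,n^{-2s}\,\theta^{4m},\qquad c=2\Big((2^{1-s}-1)\,\gamma(1)\max_{q=1,2,\dots}\frac{k(1/q)}q\Big)^2>0.$$

Taking logarithms gives the following consequence.

**Corollary 3.3.** *Under the same assumptions, let $s<1/2$. If $m=o(\log n)$, then $V_N\ge n^{-2s-o(1)}$. If $V_N=O(1/n)$, then*
$$m\ge\frac{1-2s}{4\log(1/\theta)}\,\log n-O(1).$$

The same argument settles [2, Condition 3.2].

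**Proposition 3.4.** *Let $d=1$ and $0<s<1$. Then $\kappa(S)\ge\theta^{|S|}\|\mu_S\|_0^2>0$ for every finite non-empty $S\subset\mathbb R\setminus\{0\}$. In particular, let $K\ge1$ and $L\ge0$, and let $b$ be the inverse of the matrix $(i^s+j^s-|i-j|^s)_{1\le i,j\le K+L}$. Then $\sum_{j=1}^{K+L}b_{K,j}\,j^s>0$.*

In higher dimension the multiplier can vanish. Let $\mathcal E_d$ be the set of $s\in(0,d/2)$ such that $\kappa(S)=0$ for some finite non-empty $S\subset\mathbb Z^d\setminus\{0\}$.

**Theorem 3.5.** *Let $d\in\{2,3\}$. The set $\mathcal E_d$ is countable. Let $k$ be Matérn with $0<s<d/2$, let $A=\{\alpha_0\}$, and consider schemes of orders $m_N$ such that $V_N=O(1/n)$.*

*(i) If $s\notin\mathcal E_d$, then $m_N\to\infty$.*

*(ii) If $s$ lies outside a Lebesgue null set that depends only on $d$, then there is $c>0$ such that, for $N$ large,*
$$m_N\ge c\,\Big(\frac{\log\log n}{\log\log\log n}\Big)^{1/2}.$$

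### 3.3 Application to standard correlation functions

Let $s<1$. Suppose that $\gamma$ is absolutely continuous and that $t^{1-s}\gamma'(t)$ is non-negative and non-increasing. Then $\gamma$ is concave, and $\gamma(2t)=2\int_0^t\gamma'(2x)\,dx\le2^s\gamma(t)$.

In the Matérn model, $t^{1-s}\gamma'(t)$ is a positive multiple of the decreasing function $t^{1-s/2}\mathcal K_{1-s/2}(t)$, so Condition 3.1 holds. It also holds for $\exp(-t^s)$ and for the generalized Slepian function $(1-t^s)_+$. Theorem 3.2 thus covers both families used in the numerical study of [2].

## 4 Joint estimation of the variance and the spatial scale: constructions

Now $A$ is any non-empty compact subset of $(0,\infty)$. It may be a singleton and need not contain $\alpha_0$. The *scheme generated by $S$* uses the same set $S$, with equal weights, at all sites of $I=\{i\in G_N:i+S\subset G_N\}$.

**Theorem 4.1.** *Let $d\in\{2,3\}$ and let $k$ be Matérn with $0<s<d/2$. There are sets $S^{(N)}=-S^{(N)}\subset\mathbb Z^d\setminus\{0\}$, depending only on $d$, $s$ and $N$, such that*
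$$|S^{(N)}|=O(\log\log n)$$
*and such that the CLE of the scheme generated by $S^{(N)}$ satisfies*
$$\sqrt n\,\Big(\frac{\hat\sigma^2\hat\alpha^s}{\sigma_0^2\alpha_0^s}-1\Big)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,v).\tag{5}$$
*The constant $v\in(0,\infty)$ does not depend on $\sigma_0$, $\alpha_0$ or $A$.*

Take $A=\{\alpha_0\}$ and $s<1/2$. For the same Matérn function, the rate $\sqrt n$ needs at least order $\log n$ conditioning points on the line, and at most order $\log\log n$ in the plane. By Theorem 3.5, for almost every $s$ the size $\log\log n$ cannot be replaced by $(\log\log n)^a$ with $a<1/2$. The next result shows that the exceptional set in that theorem cannot be removed.

**Theorem 4.2.** *Let $d\in\{2,3\}$ and let $k$ be Matérn with $0<s<d/2$.*

*(i) If a finite non-empty set $S=-S\subset\mathbb Z^d\setminus\{0\}$ has $\kappa(S)=0$, then the scheme generated by this fixed set satisfies (5) for some $v\in(0,\infty)$.*

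*(ii) The values of $s$ for which such a set exists are dense in $(0,d/2)$.*

**Remark 4.3.** For the four nearest neighbors in $\mathbb Z^2$, we have $\kappa=1-(2^{1+s/2}+2^s)/4$. This vanishes at $s=2\log_2(\sqrt5-1)\approx0.6115$, so Theorem 4.2(i) applies to the usual pseudo-likelihood at this smoothness.

## 5 Concluding remarks

Under Condition 3.1, the slow rate found in [2] is not caused by the choice of nearest neighbors. Its exponent persists for every composite likelihood of order $o(\log n)$. The obstruction is a positivity property of the line, and it fails in the plane.

The lower bounds assume a known spatial scale and positive weights. They do not apply to other local estimators, such as quadratic variations. We do not prove a matching upper bound on the line. For $d=2,3$, a gap remains between the powers $1/2$ and $1$ of $\log\log n$.

The sets of Theorem 4.1 are two-sided, so they do not define a Vecchia factorization, and we do not claim efficiency. The constants in the construction are large when $s$ is small.

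## A Proofs

The letter $C$ denotes a finite constant whose value may change. It never depends on $N$, on the measures involved, or on their number of atoms. We write $B_r$ for the closed ball of radius $r$ centered at $0$. We fix a smooth function $\chi$, equal to $1$ on $B_{1/2}$ and to $0$ on $\{|x|\ge1\}$, and we set $\chi_R=\chi(\cdot/R)$.

### A.1 Spectral norms and test functions

Let $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\mu(x)$. For $\varepsilon\ge0$, let
$$f_\varepsilon(\xi)=c_{d,s}\,(\varepsilon^2+|\xi|^2)^{-(d+s)/2},\qquad\langle\mu,\nu\rangle_\varepsilon=\int\hat\mu\,\overline{\hat\nu}\,f_\varepsilon ,$$
where $c_{d,s}$ is chosen so that $\int(1-\cos\xi\cdot x)f_0(\xi)\,d\xi=|x|^s$. For $\varepsilon=0$ and contrasts, this agrees with Section 2.

For $\varepsilon>0$, let $K_\varepsilon(x)=\int e^{\mathrm i\xi\cdot x}f_\varepsilon(\xi)\,d\xi$. The Matérn function satisfies $k(\varepsilon|x|)=\varepsilon^sK_\varepsilon(x)/K_1(0)$. Up to a factor free of the parameters, the covariance of $y_i$ and $y_j$ under $(\sigma^2,\alpha)$ is therefore $\sigma^2\alpha^sK_{\alpha/N}(i-j)$.

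For $x\ne0$ with $\varepsilon|x|$ bounded, the function $\gamma_\varepsilon=K_\varepsilon(0)-K_\varepsilon$ satisfies
$$0\le|x|^s-\gamma_\varepsilon(x)\le C\varepsilon^{2-s}|x|^2,\qquad|D^l\gamma_\varepsilon(x)|\le C|x|^{s-l}\quad(0\le l\le3).\tag{6}$$
The first bound follows from $1-\cos t\le t^2$ and $\int|\xi|^2(f_0-f_\varepsilon)=C\varepsilon^{2-s}$. The second follows from the expansion $1-k(t)=t^sa_1(t^2)+t^2a_2(t^2)$ with entire functions $a_1,a_2$; see [2, (13)].

A smooth function $\phi$ is an *$(H,R)$-bump* if it vanishes outside a ball of radius $4R$ and $|D^l\phi|\le HR^{-l}$ for $0\le l\le3$.

**Lemma A.1.** *(i) Let $0\le\tau\le3-s$ and let $\varepsilon R$ be bounded. Every $(H,R)$-bump satisfies*
$$|\mu(\phi)|\le CHR^{-(s+\tau)/2}\Big(\int|\hat\mu|^2(\varepsilon^2+|\xi|^2)^{-\tau/2}f_\varepsilon\Big)^{1/2}.$$
*In particular, for bounded $\varepsilon$, a measure $\mu$ on $\mathbb Z^d$ satisfies $|\mu(\{x\})|\le C\|\mu\|_\varepsilon$ for all $x$.*

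*(ii) Let $q\in\{1,2\}$. Let $\nu$ be carried by $B_r$ and annihilate the polynomials of degree less than $q$. Then*
$$\begin{aligned}|D^lU^\nu(x)|&\le C\|\nu\|_0\,r^{q-s/2}|x|^{s-q-l}&&(|x|\ge4r,\ 0\le l\le3),\\ |U^\nu(x)|&\le C\|\nu\|_0\,r^{s/2}&&(|x|\le4r),\\ |\hat\nu(\xi)|&\le C\|\nu\|_0\,r^{q-s/2}|\xi|^q&&(|\xi|\le1/r).\end{aligned}$$

*(iii) If moreover $q=2$ and $r\ge1$, then $\sum_{i\in\mathbb Z^d}\langle\nu,\delta_i*\nu\rangle_0^2\le Cr^d\|\nu\|_0^4$.*

*Proof.* (i) Apply Cauchy–Schwarz to $\mu(\phi)=(2\pi)^{-d}\int\hat\phi\,\overline{\hat\mu}$. By scaling, and since $(d+s+\tau)/2\le3$,
$$\int|\hat\phi|^2(R^{-2}+|\xi|^2)^{(d+s+\tau)/2}\le CH^2R^{-s-\tau}.$$
For the last claim, take $\tau=0$ and $\phi=\chi(\cdot-x)$.

(ii) Suppose that $|D^lg|\le Hr^{q-l}$ on $B_{2r}$ for $q\le l\le3$. Subtract from $g$ its Taylor polynomial of degree $q-1$ at $0$, and multiply by $\chi_{2r}$. This gives a $(CHr^q,r)$-bump with the same integral against $\nu$. Hence
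$$|\nu(g)|\le CHr^{q-s/2}\|\nu\|_0.\tag{7}$$
The first and third bounds follow with $g=D_x^l|x-\cdot|^s$ and $g(y)=e^{-\mathrm i\xi\cdot y}$. For the second, take $|x'|=4r$. Use the first bound at $x'$, together with
$$|U^\nu(x)-U^\nu(x')|=|\langle\nu,\delta_x-\delta_{x'}\rangle_0|\le Cr^{s/2}\|\nu\|_0.$$

(iii) For $|i|\le6r$, use Cauchy–Schwarz. For $|i|>6r$, apply (7) to $g=U^\nu(i+\cdot)$. By (ii), this gives $|\langle\nu,\delta_i*\nu\rangle_0|\le C\|\nu\|_0^2(r/|i|)^{4-s}$. The claim follows because $8-2s>d$. ∎

### A.2 Proofs of Theorem 3.2 and Proposition 3.4

**Lemma A.2.** *Let $0<s<1$. Let $\gamma$ be continuous, concave and non-decreasing on $[0,\infty)$, with $\gamma(0)=0$ and $0<\gamma(2t)\le2^s\gamma(t)$ for $t>0$. Every finite non-empty $F\subset\mathbb R$ carries a probability measure $\omega_F$ such that $\int\gamma(|x-y|)\,d\omega_F(y)$ is constant for $x\in F$, and*
$$\omega_F(\{x\})\ge\theta^{|F|-1}\qquad(x\in F).$$

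*Proof.* Let $\omega$ maximize $\iint\gamma(|x-y|)\,d\omega\,d\omega$ among probability measures on $F$, and let $g(x)=\int\gamma(|x-y|)\,d\omega(y)$. By the first-order conditions, $g$ equals a constant $g_0$ on the support of $\omega$, and $g\le g_0$ on $F$.

The function $g$ is concave between consecutive support points. It does not decrease as one moves away from their convex hull. So $g\ge g_0$ on $\mathbb R$, and therefore $g=g_0$ on $F$.

Fix $x\in F$ and $\rho>0$, and set $\psi(t)=\gamma(|t+\rho|)+\gamma(|t-\rho|)-2\gamma(|t|)$. Since $x$ minimizes $g$,
$$0\le g(x+\rho)+g(x-\rho)-2g(x)=\int\psi(x-y)\,d\omega(y).$$
For $|t|<\rho$, subadditivity gives $\psi(t)\le2\gamma(\rho)$. For $|t|=\rho$, the doubling condition gives $\psi(t)\le-(2-2^s)\gamma(\rho)$. For $|t|>\rho$, concavity gives $\psi(t)\le0$. Hence $(2-2^s)\,\omega(|y-x|=\rho)\le2\,\omega(|y-x|<\rho)$, that is
$$\omega(|y-x|<\rho)\ge\theta\,\omega(|y-x|\le\rho).$$
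Apply this to each distance from $x$ to another point of $F$, starting with the largest. ∎

*Proof of Theorem 3.2.* Let $Z=Y/\sigma_0$. For $F\subset[0,1]$, the covariance of $\omega_F(Z)$ and $Z(x)$ takes the same value $c_F$ at all $x\in F$. Thus $c_F=\operatorname{Var}\omega_F(Z)\le1$. Splitting $[0,1]$ into $q$ equal intervals and using Cauchy–Schwarz shows that
$$c_F\ge c_*:=\max_qk(1/q)/q.$$

Let $G$ be the set of all observation points and let $W=\omega_G(Z)/\sqrt{c_G}$, which is standard Gaussian. Consider a component $a$ of the scheme. Let $x=i_a/n$, and let $F$ consist of $x$ and its conditioning points. Write the prediction error as $\mu(Z)$, and let $\varsigma^2$ be its variance. This error has covariance $\varsigma^2$ with $Z(x)$ and is uncorrelated with $Z$ on $F\setminus\{x\}$. Computing $\operatorname{Cov}(\mu(Z),\omega_F(Z))$ in two ways gives
$$c_F\,\mu(1)=\varsigma^2\,\omega_F(\{x\}).$$
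So $\mu(1)\ge\varsigma^2\theta^m$, and
$$\operatorname{Cov}(u_a,W)^2=c_G\,\mu(1)^2/\varsigma^2\ge c_*\,\varsigma^2\theta^{2m}.\tag{8}$$

To bound $\varsigma^2$, lower the first term of the sequence $(k(j/n))_{j\ge0}$ by $\Delta=2\gamma(1/n)-\gamma(2/n)$. The new sequence is still non-negative, non-increasing and convex. By Pólya's criterion it is positive semi-definite. The covariance matrix of $Z$ on $G$ thus has all its eigenvalues at least $\Delta$. Iterating the doubling condition, we get
$$\varsigma^2\ge\Delta\ge(2-2^s)\gamma(1/n)\ge(2-2^s)(2n)^{-s}\gamma(1).\tag{9}$$

Finally, $\operatorname{Var}(W^2)=2$ and $\operatorname{Cov}(\hat\sigma^2/\sigma_0^2,W^2)=2\sum_aw_a\operatorname{Cov}(u_a,W)^2$. By Cauchy–Schwarz,
$$V_N\ge2\Big(\sum_aw_a\operatorname{Cov}(u_a,W)^2\Big)^2.$$
We conclude with (8) and (9). ∎

*Proof of Proposition 3.4.* Apply Lemma A.2 with $\gamma(t)=t^s$ and $F=S\cup\{0\}$. By (3),
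$$0=\mu_S(U^{\omega_F})=\omega_F(U^{\mu_S})=\kappa(S)-\omega_F(\{0\})\,\|\mu_S\|_0^2.$$
This proves the first claim.

Now let $S=\{-K,\dots,L\}\setminus\{0\}$. The matrix $b$ is the inverse of the Gram matrix of the contrasts $\delta_j-\delta_0$. So $b_{K,K}^{-1}\sum_jb_{K,j}(\delta_j-\delta_0)$ has mass one at $K$ and is orthogonal to $\delta_j-\delta_0$ for $j\ne K$. It is therefore $\delta_K*\mu_S$. Evaluating its potential at $0$ gives $\sum_jb_{K,j}\,j^s=b_{K,K}\,\kappa(S)>0$. ∎

### A.3 Proof of Theorem 3.5

We use the Turán–Nazarov inequality [12], as stated in [7, Theorem 1.1]. Let $P$ be a linear combination of at most $M$ functions $s\mapsto e^{\ell s}$, with $\ell\in[-\Lambda,\Lambda]$. If $E\subset[0,2]$ has measure $|E|>0$, then, with an absolute constant $C\ge2$,
$$\sup_{[0,2]}|P|\le e^{2\Lambda}\,(C/|E|)^{M-1}\sup_E|P|.\tag{10}$$

**Lemma A.3.** *(i) For every finite non-empty $S\subset\mathbb R^d\setminus\{0\}$, the function $s\mapsto\kappa(S)$ has finitely many zeros in $(0,2)$.*

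*(ii) For almost every $s\in(0,2)$, there is $c>0$ with the following property. For all integers $j,r\ge1$ and all $S\subset(\mathbb Z^d\cap B_r)\setminus\{0\}$ with $|S|=j$,*
$$|\kappa(S)|\ge c\,(3r)^{-12\,(j+2)!}.$$

*Proof.* (i) Let $j=|S|$ and $M=(j+1)!$. Cramer's rule in (2) gives $\kappa(S)=P_S(s)/Q_S(s)$, where each determinant is a sum of at most $M$ terms $\pm e^{\ell s}$. At $s=0$, every non-zero distance is replaced by $1$. The system then has determinant $\pm j$ and solution $\lambda_y=\kappa=1/j$. So $P_S$ is entire and $|P_S(0)|=1$.

(ii) Here $0\le\ell\le(j+1)\log(2r)$. Since $|P_S(0)|=1$, (10) shows that the set $\{s\in[0,2]:|P_S(s)|\le(3r)^{-9jM}\}$ has measure at most $C(3r)^{2-9j}$. There are at most $(3r)^{3j}$ sets $S$, and $\sum_{j,r\ge1}(3r)^{2-6j}<\infty$.

By the Borel–Cantelli lemma, for almost every $s$ we have $|P_S(s)|>(3r)^{-9jM}$ for all but finitely many $(j,r,S)$. By (i), for almost every $s$ these exceptions can be absorbed into $c$. It remains to note that $|Q_S(s)|\le M(2r)^{2(j+1)}\le(3r)^{3M}$. ∎

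Part (i) shows that $\mathcal E_d$ is countable. Now fix $\tau\in(s,d/2)$ and let $\varepsilon=\alpha_0/N$. In the rest of this subsection, constants may depend on $\sup_NnV_N$.

**Step 1: one residual has little energy at low frequencies.** Let $\mu_a$ be the measure on $G_N$ that gives the prediction error of component $a$, and let
$$g_a=\hat\mu_a\,f_\varepsilon^{1/2}/\|\mu_a\|_\varepsilon\in L^2(\mathbb R^d).$$
By (4), the operator $\mathsf T=\sum_aw_a\,g_a\otimes g_a$ has squared Hilbert–Schmidt norm $V_N/2$.

Since $\mu_a=\chi_{4N}\mu_a$, we have $\hat\mu_a=(2\pi)^{-d}\,\hat\chi_{4N}*\hat\mu_a$. Moreover, $f_\varepsilon(\xi)/f_\varepsilon(\zeta)\le C(1+N|\xi-\zeta|)^{d+s}$, and $\hat\chi$ decays rapidly. Hence $g_a(\xi)=\langle g_a,\Phi_\xi\rangle_{L^2}$, where $\Phi_\xi$ does not depend on $a$ and
$$|\Phi_\xi(\zeta)|\le CN^d(1+N|\xi-\zeta|)^{-d-1}.$$
By convolution, $|\langle\Phi_\xi,\Phi_\zeta\rangle_{L^2}|$ obeys the same bound.

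Let $\mathsf Q=\int_{B_1}|\xi|^{-\tau}\,\Phi_\xi\otimes\Phi_\xi\,d\xi$. By Young's inequality and $2\tau<d$,
$$\|\mathsf Q\|_{HS}^2=\int_{B_1}\!\int_{B_1}|\xi|^{-\tau}|\zeta|^{-\tau}|\langle\Phi_\xi,\Phi_\zeta\rangle_{L^2}|^2\,d\xi\,d\zeta\le CN^d\int_{B_1}|\xi|^{-2\tau}d\xi\le Cn.$$
Therefore
$$\sum_aw_a\int_{B_1}|\xi|^{-\tau}|g_a(\xi)|^2d\xi=\operatorname{tr}(\mathsf{TQ})\le C\sqrt{nV_N}\le C.$$

Choose a component whose integral is at most $C$, and translate its site to $0$. Call $S$ its conditioning set and $\mu$ its measure, which is carried by $B_{2N}$. Since $|\xi|^{-\tau}\le1$ outside $B_1$, Lemma A.1(i) gives
$$|\mu(\phi)|\le CH\,R^{-(s+\tau)/2}\,\|\mu\|_\varepsilon\quad\text{for every $(H,R)$-bump with }R\le4N.\tag{11}$$

**Step 2: a wide gap in $S$ forces a small multiplier.** List the points $x_1,x_2,\dots$ of $S$ by non-decreasing norm. Set $r_j=\min(|x_j|,N)$ for $j\le|S|$, and $r_j=N$ for $j>|S|$.

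Comparing $\mu$ with $\delta_0$ and, if $S\neq\emptyset$, with $\delta_0-\delta_{x_1}$ gives $\|\mu\|_\varepsilon\le Cr_1^{s/2}$. By (11), $1=\mu(\chi_{r_1})\le Cr_1^{-\tau/2}$. Thus $r_1\le C$ and $\|\mu\|_\varepsilon\le C$.

Let $r=r_j$ and $R=r_{j+1}$, and suppose that $R\ge4r$. Then $S'=\{x_1,\dots,x_j\}$ lies in $B_r$, and the other points of $S$ have norm at least $R$. We claim that
$$|\kappa(S')|\le C\,r^9R^{-(\tau-s)/2}.\tag{12}$$

Let $\nu$ be the contrast on $S'$ such that $\langle\nu,\lambda\rangle_0=U^\lambda(x_1)$ for all contrasts $\lambda$ on $S'$. Set $\omega=\delta_{x_1}+\nu$. Then $\lambda(U^\omega)=0$ for all such $\lambda$, so $U^\omega$ equals a constant $c_\omega$ on $S'$. Also,
$$U^\omega(0)-c_\omega=\mu_{S'}(U^\omega)=\omega(U^{\mu_{S'}})=\kappa(S').$$
Lemma A.1(ii) gives $\|\nu\|_0\le Cr^{s/2}$. By Lemma A.1(i), the total variation of $\omega$ is at most $Cr^4$, so that $|c_\omega|\le Cr^6$. Likewise, the total variation of $\mu$ on $B_r$ is at most $Cr^3$.

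Let $g=\gamma_\varepsilon*\omega$. We evaluate three integrals.

- Since $\omega$ is carried by $S$, we have $\langle\mu,\omega\rangle_\varepsilon=0$. Hence $\mu(g)=K_\varepsilon(0)\,\mu(\chi_{4N})$, which is $O(N^{-(\tau-s)/2})$ by (11).
- For $\rho=2^lR<4N$ with $l\ge0$, the function $g\,(\chi_{2\rho}-\chi_\rho)$ is a $(Cr^4\rho^s,\rho)$-bump by (6). Summing (11) over $l$ gives $\mu(g(1-\chi_R))=O(r^4R^{-(\tau-s)/2})$.
- On $B_r$, (6) gives $|g-U^\omega|\le Cr^6N^{s-2}$. Hence $\mu(g\chi_R)=\kappa(S')+c_\omega\,\mu(\chi_R)+O(r^9N^{s-2})$, where $\mu(\chi_R)=O(R^{-(s+\tau)/2})$.

The first integral is the sum of the other two. Since $R\le N$ and $(\tau-s)/2\le2-s$, this proves (12).

**Step 3: conclusion.** For each $j$, either $r_{j+1}<4r_j$ or (12) holds. Moreover $r_{m_N+1}=N$.

If $s\notin\mathcal E_d$, then $|\kappa|$ has a positive minimum over the finitely many lattice sets in a given ball. By induction, $r_j\le C_j$ with $C_j$ independent of $N$. Thus $N\le C_{m_N+1}$, which proves (i).

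If $s$ is as in Lemma A.3(ii), we obtain $\log(3r_{j+1})\le C\,(j+2)!\,\log(3r_j)$. Hence
$$\log\log(3N)\le C\,(m_N+2)^2\log(m_N+2),$$
which proves (ii). ∎

### A.4 Proof of Theorem 4.1: the conditioning sets

Let $\bar\kappa(T)=\kappa(T)/\|\mu_T\|_0^2$. The next lemma says that adding a large dilate of $T$ to a set multiplies its multiplier by approximately $\bar\kappa(T)$.

**Lemma A.4.** *Let $\mathcal T$ be a compact family of tuples of a fixed length, each made of distinct points of norm at least $3/4$. For every $\eta>0$, there are $\eta'>0$ and $C_0$ with the following property. Let $S\subset B_r\setminus\{0\}$ be finite and non-empty, with $r\ge1$ and $\kappa=\kappa(S)\ne0$. Let $R$ satisfy*
$$r\le\eta'R,\qquad|U^{\mu_S}(x)|+R\,|\nabla U^{\mu_S}(x)|\le\eta'|\kappa|\quad\text{for }|x|\ge R/2.\tag{13}$$
*Then, for $T,T'\in\mathcal T$:*

*(i) $|\kappa(S\cup RT)/\kappa-\bar\kappa(T)|\le\eta$;*

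*(ii) $\|\mu_{S\cup RT}-\mu_S\|_0\le C_0|\kappa|R^{-s/2}$;*

*(iii) if corresponding points of $RT$ and $RT'$ are within distance $1$, then $|\kappa(S\cup RT)-\kappa(S\cup RT')|\le C_0|\kappa|R^{-s/2}$.*

*Proof.* Fix $a\in S$. For $x\in RT$, let $\lambda_x$ be the orthogonal projection of $\delta_x-\delta_a$ onto the contrasts on $S$, and let $\rho_x=\delta_x-\delta_a-\lambda_x$. Define
$$\Gamma_{xy}=\langle\rho_x,\rho_y\rangle_0,\qquad h_x=U^{\rho_x}(a)=|x-a|^s-U^{\lambda_x}(a),\qquad g_x=\langle\mu_S,\rho_x\rangle_0=\kappa-U^{\mu_S}(x).$$
The space of contrasts on $S\cup RT$ is the orthogonal sum of the contrasts on $S$ and the span of the $\rho_x$. So $\mu_{S\cup RT}=\mu_S-\sum_x(\Gamma^{-1}g)_x\,\rho_x$. Evaluating the potential at $a$, and then the norm, gives
$$\kappa(S\cup RT)=\kappa-h^\top\Gamma^{-1}g,\qquad\|\mu_{S\cup RT}-\mu_S\|_0^2=g^\top\Gamma^{-1}g.\tag{14}$$

Below, $o(1)$ refers to $\eta'\to0$ and is uniform in $S$, $R$ and $T$. The norm of $\lambda_x$ is the supremum of $|U^\nu(x)-U^\nu(a)|$ over contrasts $\nu$ on $S$ with $\|\nu\|_0\le1$. By Lemma A.1(ii),
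$$\|\lambda_x\|_0\le C\,(r^{1-s/2}R^{s-1}+r^{s/2})=o(1)\,R^{s/2},\qquad |U^{\lambda_x}(a)|\le Cr^{s/2}\|\lambda_x\|_0.$$
Let $\mathbf B=(|t|^s+|t'|^s-|t-t'|^s)_{t,t'\in T}$ and $\mathbf h=(|t|^s)_{t\in T}$. Then
$$\Gamma=R^s(\mathbf B+o(1)),\qquad h=R^s(\mathbf h+o(1)),\qquad g=\kappa\,(\mathbf 1+o(1)).$$
The matrix $\mathbf B$ is the Gram matrix of the $\delta_t-\delta_0$, so it is positive definite, uniformly on $\mathcal T$. Thus (14) gives (ii), and also
$$\kappa(S\cup RT)/\kappa=1-\mathbf h^\top\mathbf B^{-1}\mathbf 1+o(1).$$

The weights of $\mu_T$ minimize $\lambda^\top\mathbf B\lambda$ subject to $\mathbf 1^\top\lambda=1$. They therefore equal $\|\mu_T\|_0^2\,\mathbf B^{-1}\mathbf 1$. Then (3) gives $\bar\kappa(T)=1-\mathbf h^\top\mathbf B^{-1}\mathbf 1$, which proves (i).

For (iii), moving $x$ by at most $1$ changes $\rho_x$ and $\lambda_x$ by at most $\sqrt2$ in norm. So $\Gamma$ changes by $O(R^{s/2})$, and $h$ changes by $O(R^{s-1}+r^{s/2})=O(R^{s/2})$. By (13), $g$ changes by $O(|\kappa|/R)$. Inserting these bounds in (14) proves (iii). ∎

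From now on, all conditioning sets lie in the first coordinate plane, which we identify with $\mathbb C$. The next lemma is the only step of the construction that needs $d\ge2$.

**Lemma A.5.** *Let $0<s<2$, and let $p$ be an even integer with $s\log p>1$. Let $P$ be the set of $p$-th roots of unity and let $T_z=P\cup z\,e^{\mathrm i\pi/p}P$ for $z\ge1$. Then $\kappa(T_1)<0$, and $\kappa(T_{z_0})>0$ for some $z_0>1$.*

*Proof.* For a regular $q$-gon inscribed in the unit circle, the weights are all $1/q$ by symmetry. We have $x^s\ge1+s\log x$ and $\prod_{j=1}^{q-1}|1-e^{2\pi\mathrm ij/q}|=q$. Hence its multiplier is
$$1-\frac1q\sum_{j=1}^{q-1}|1-e^{2\pi\mathrm ij/q}|^s\le\frac{1-s\log q}q.$$
Taking $q=p$ and $q=2p$ shows that $\kappa(P)<0$ and $\kappa(T_1)<0$.

The contrast $\mu_P$ is even, so it annihilates affine functions. By Lemma A.1(ii), for any $\eta'$, (13) holds with $S=P$ and $R=z$ large. Lemma A.4(i) then gives $\kappa(T_z)\to\kappa(P)\,\bar\kappa(P)>0$ as $z\to\infty$. ∎

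Let $D=z_0+1$. Let $\mathcal T$ be a compact neighborhood of $\{T_z:1\le z\le z_0\}$ in which the points remain distinct, with norms in $[3/4,D]$. Apply Lemma A.4 with some $\eta<\min(|\bar\kappa(T_1)|,\bar\kappa(T_{z_0}))$, which fixes $\eta'$ and $C_0$. Set
$$\beta=\frac78-\frac s2,\qquad\text{so that}\quad0<\beta<\min(1,\,2-s).$$

We construct increasing lattice sets $S_j=-S_j\subset B_{DR_j}$. We write $\kappa_j=\kappa(S_j)$, $\nu_0=\mu_{S_0}$ and $\nu_j=\mu_{S_j}-\mu_{S_{j-1}}$. All the $\nu_j$ are even contrasts.

Start with $S_0=\{-1,1\}$ and $R_0=1$, and let $R_1$ be large. At step $j\ge1$, stop if $\kappa_{j-1}=0$. Otherwise set
$$R_j=R_1\,|\kappa_0/\kappa_{j-1}|^{1/\beta}.\tag{15}$$
We show by induction that $2p$ points can be added so that
$$\|\nu_j\|_0\le C_0|\kappa_{j-1}|R_j^{-s/2},\qquad|\kappa_j|\le C_0|\kappa_{j-1}|R_j^{-s/2}.\tag{16}$$

Assume (16) at all steps $1\le l<j$. Since $\beta<1$ and $R_1$ is large, (15) gives
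$$R_{l+1}/R_l\ge(R_l^{s/2}/C_0)^{1/\beta}\ge R_l^{s/2}\qquad(1\le l<j).\tag{17}$$
In particular $DR_{j-1}/R_j\le DR_1^{-s/2}$. Let $\mu=\mu_{S_{j-1}}$ and $|x|\ge R_j/2$. Lemma A.1(ii) with $q=2$, followed by (15) and (16), gives
$$\begin{aligned}|U^\mu(x)|+R_j|\nabla U^\mu(x)|&\le C\sum_{0\le l<j}\|\nu_l\|_0\,R_l^{2-s/2}R_j^{s-2}\\&\le C|\kappa_{j-1}|\Big(R_1^{s-2}+\sum_{1\le l<j}(R_l/R_j)^{2-s-\beta}\Big).\end{aligned}$$
Here $C$ does not depend on $j$ or $R_1$. By (17), the last factor tends to $0$ as $R_1\to\infty$, uniformly in $j$. A single choice of $R_1$ therefore ensures (13) at every step.

By Lemma A.4(i), the continuous function $z\mapsto\kappa(S_{j-1}\cup R_jT_z)$ has opposite signs at $1$ and $z_0$. Choose a zero $z$. Round the points of $R_jT_z$ to nearest lattice points, rounding opposite points to opposite points, and add them to $S_{j-1}$. Since $R_j\ge R_1$ is large, the rounded tuple belongs to $R_j\mathcal T$. Parts (ii) and (iii) of Lemma A.4 give (16), and the induction is complete.

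Now fix $R_1$, on which constants may depend from here on. Let $J$ be the largest constructed index with $R_J\le N^{9/10}$, and set $S^{(N)}=S_J$. By (17), $\log R_{j+1}\ge(1+s/2)\log R_j$. Hence
$$m:=|S^{(N)}|=2+2pJ=O(\log\log n).$$
Either $\kappa_J=0$ or $R_{J+1}>N^{9/10}$. With $e_N=N^{-63/80}$, (15) and (16) thus give
$$\|\nu_j\|_0\le CR_j^{-7/8},\qquad|\kappa_J|\,N^{-s/2}\le Ce_N.\tag{18}$$
Since $d\le3$, we have $m\,e_N=o(n^{-1/4})$.

### A.5 Proof of Theorem 4.1: the limit distribution

Let $\mu=\mu_{S_J}=\sum_{j\le J}\nu_j$ and $\varepsilon_0=\alpha_0/N$. All bounds are uniform over $\varepsilon=\alpha/N$ with $\alpha\in A\cup\{\alpha_0\}$. The norms $\|\cdot\|_\varepsilon$ are uniformly equivalent over this range.

Let $Z$ be the data, rescaled to have covariance $K_{\varepsilon_0}$. Let $\rho^\varepsilon$ be the $\langle\cdot,\cdot\rangle_\varepsilon$-orthogonal projection of $\mu$ onto the measures on $S_J$. The prediction error under the scale $\alpha$ is given by $\mu^\varepsilon=\mu-\rho^\varepsilon$. Maximizing (1) in $\sigma^2$ gives
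$$\frac{\hat\sigma^2\hat\alpha^s}{\sigma_0^2\alpha_0^s}=\frac1{|I|}\sum_{i\in I}\frac{\big((\delta_i*\mu^\varepsilon)(Z)\big)^2}{\|\mu^\varepsilon\|_\varepsilon^2}\qquad\text{at }\varepsilon=\hat\alpha/N.\tag{19}$$
Here $I$ is a box whose sides have length $N(1-o(1))$.

**Step 1: $\mu^\varepsilon$ is close to $\mu$.** We have $0\le f_0-f_\varepsilon\le C(N|\xi|)^{-2}f_0$. Splitting the integral at $|\xi|=1/(DR_j)$ and using Lemma A.1(ii) at low frequencies gives
$$\int|\hat\nu_j|^2(f_0-f_\varepsilon)\le C\,(R_j/N)^2\,\|\nu_j\|_0^2.$$
By (18), $\sum_{j\le J}R_j\|\nu_j\|_0/N\le CN^{-7/8}\le Ce_N$. Therefore
$$0\le\|\mu\|_0^2-\|\mu\|_\varepsilon^2=\int|\hat\mu|^2(f_0-f_\varepsilon)\le Ce_N^2.\tag{20}$$

Let $\rho$ be a measure on $S_J$ with $\|\rho\|_\varepsilon=1$. Lemma A.1(i) gives $|\hat\rho(\xi)|\le CN^{-s/2}$ for $|\xi|\le1/N$. Since $\mu$ is an even contrast, $\hat\mu f_0$ is integrable and $-U^\mu(x)=\int e^{\mathrm i\xi\cdot x}\hat\mu f_0\,d\xi$. As $U^\mu=\kappa_J$ on $S_J$,
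$$\langle\mu,\rho\rangle_\varepsilon=-\kappa_J\,\hat\rho(0)-\int\hat\mu\,\overline{\hat\rho}\,(f_0-f_\varepsilon).$$
The first term is $O(e_N)$ by (18). On $\{|\xi|>1/N\}$ we have $f_0\le Cf_\varepsilon$, so this part of the integral is $O(e_N)$ by Cauchy–Schwarz and (20). By Lemma A.1(ii), the remaining part is at most
$$CN^{-s/2}\sum_{j\le J}\|\nu_j\|_0\,R_j^{2-s/2}\int_{|\xi|\le1/N}|\xi|^2f_0\le C\sum_{j\le J}\|\nu_j\|_0\,(R_j/N)^{2-s/2}\le Ce_N.$$
Together with (20), this proves
$$|\langle\mu,\rho\rangle_\varepsilon|\le Ce_N,\qquad\|\rho^\varepsilon\|_\varepsilon\le Ce_N,\qquad\|\mu^\varepsilon\|_\varepsilon^2=\|\mu\|_{\varepsilon_0}^2+O(e_N^2).\tag{21}$$

**Step 2: a central limit theorem for $\mu$.** Let $X_i=(\delta_i*\mu)(Z)$, and let $\bar f_\varepsilon(\xi)=\sum_{l\in\mathbb Z^d}f_\varepsilon(\xi+2\pi l)$. The covariance sequence $c_N(i)=\langle\mu,\delta_i*\mu\rangle_{\varepsilon_0}$ has spectral density $|\hat\mu|^2\bar f_{\varepsilon_0}$ on $[-\pi,\pi]^d$. By Parseval's identity, Lemma A.1(iii) and (18),
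$$\int_{[-\pi,\pi]^d}|\hat\nu_j|^4\,\bar f_0^{\,2}\le CR_j^{d-7/2}\le CR_j^{-1/2}.$$
So $\sum_j\hat\nu_j\,\bar f_0^{1/2}$ converges in $L^4$. The ratio $\bar f_{\varepsilon_0}/\bar f_0$ is at most $1$ and tends to $1$ almost everywhere. The spectral densities thus converge in $L^2$.

Hence $c_N$ converges in $\ell^2(\mathbb Z^d)$ to a limit $c_\infty$ that does not depend on the parameters. Since $\mu(\{0\})=1$, Lemma A.1(i) gives $c_\infty(0)>0$.

Let $\Sigma$ be the covariance matrix of $(X_i)_{i\in I}$. The convergence in $\ell^2$ gives
$$\frac{\operatorname{tr}\Sigma^2}{|I|}\to\sum_ic_\infty(i)^2,\qquad\|\Sigma\|_{op}\le\sum_{|i|_\infty<N}|c_N(i)|=o(\sqrt n).$$
For the last estimate, apply Cauchy–Schwarz to the terms outside a large fixed ball. After diagonalizing $\Sigma$, Lyapunov's theorem yields
$$\sqrt n\,\Big(\frac1{|I|}\sum_{i\in I}\frac{X_i^2}{c_N(0)}-1\Big)\xrightarrow{\mathcal L}\mathcal N(0,v),\qquad v=\frac{2\sum_ic_\infty(i)^2}{c_\infty(0)^2}.\tag{22}$$

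**Step 3: uniformity in $\alpha$.** Let $\rho_1,\dots,\rho_m$ be a $\langle\cdot,\cdot\rangle_{\varepsilon_0}$-orthonormal basis of the measures on $S_J$, and let $W_{i,l}=(\delta_i*\rho_l)(Z)$. By (21), the coordinate vector of $\rho^\varepsilon$ has norm $O(e_N)$. Hence
$$\sup_{\alpha\in A}\Big|\frac1{|I|}\sum_{i\in I}\Big(\big((\delta_i*\mu^\varepsilon)(Z)\big)^2-X_i^2\Big)\Big|\le Ce_N\sum_{l=1}^m\Big|\frac1{|I|}\sum_{i\in I}X_iW_{i,l}\Big|+\frac{Ce_N^2}{|I|}\sum_{i,l}W_{i,l}^2.\tag{23}$$

We have $\mathbb EW_{i,l}^2=1$ and, by (21), $\mathbb E[X_iW_{i,l}]=O(e_N)$. Let $\Sigma_l$ be the covariance matrix of $(W_{i,l})_{i\in I}$. Its entries are bounded by $1$, so
$$\operatorname{Var}\Big(\sum_{i\in I}X_iW_{i,l}\Big)\le2\operatorname{tr}(\Sigma\Sigma_l)\le2\|\Sigma\|_{HS}\|\Sigma_l\|_{HS}\le Cn^{3/2}.$$
The right-hand side of (23) therefore has expectation at most $Cm\,e_N(e_N+n^{-1/4})=o(n^{-1/2})$. By (21), the denominator in (19) is $c_N(0)+o(n^{-1/2})$, uniformly in $\alpha$. So (5) follows from (22). ∎

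### A.6 Proof of Theorem 4.2

(i) Take $J=0$, $S_0=S$, $R_0=1$, and $D$ such that $S\subset B_D$. Then $\nu_0=\mu_S$ is even and (18) holds. Section A.5 applies without change.

(ii) We write $\kappa_s$ to show the dependence on $s$. By (2), $\kappa_s(T)$ is jointly continuous in $s$ and in the points of $T$. Let $\mathcal I\subset(0,d/2)$ be a non-empty open interval. Take the path $(T_z)_{1\le z\le z_0}$ of Lemma A.5 for some $s_0\in\mathcal I$, and let
$$O_\pm=\{z\in[1,z_0]:\ \pm\kappa_s(T_z)>0\text{ for some }s\in\mathcal I\}.$$
These two sets are relatively open and non-empty. They cover $[1,z_0]$ by Lemma A.3(i), so they intersect. Thus $\kappa_{s'}(T_z)<0<\kappa_{s''}(T_z)$ for some $z$ and some $s',s''\in\mathcal I$.

Both inequalities persist for a nearby symmetric set $T$ with rational coordinates. Hence $\kappa_s(T)=0$ for some $s\in\mathcal I$. For a suitable integer $R$, the set $RT$ lies in $\mathbb Z^d\setminus\{0\}$, and $\kappa_s(RT)=R^s\kappa_s(T)=0$. ∎
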